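# Cost-Optimal Learning of Causal Graphs with Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cheapest non-adaptive set of interventions that identifies a causal graph when some direct, ancestral or non-ancestral relations are known in advance. The edges that remain undecided need not form a chordal graph. We show that the graphs they can form are exactly the subtree overlap graphs, and that a minimum cost design can still be found in polynomial time. Minimizing the number of interventions becomes NP-hard. We approximate this number within a constant factor for every fixed clique number, by proving that the chromatic number of these graphs is then polynomial in their fractional chromatic number. When the number of interventions is limited, we rule out an approximation scheme for the cost unless P = NP. Given one intervention more than a known design uses, a greedy algorithm has asymptotic ratio exactly $1+1/e$.

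## 1 Introduction

Observational data leave the directions of some causal edges undecided, and the experiments that decide them can differ widely in price. Kocaoglu, Dimakis and Vishwanath [14] showed that the cheapest sufficient set of experiments can be computed in polynomial time. Their starting point is that the undecided edges form a chordal graph.

A scientist usually knows more than her data show. She may know that a gene influences a disease through some pathway, or that a symptom has no effect on an earlier exposure. Ignoring this can be arbitrarily expensive, since she may pay to orient an edge whose direction she could have deduced. But using it destroys chordality: two known arrows can leave an undecided 5-cycle. On general graphs, the cheapest design is as hard to find as a minimum vertex cover.

In this paper we ask: *which graphs of undecided edges can background knowledge leave, and can cheap designs still be found for them?*

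**Our Contributions:**

- We show that a design succeeds exactly when it separates every undecided edge, and that the possible graphs of undecided edges are the subtree overlap graphs.
- We deduce that a minimum cost design can be computed in polynomial time.
- The minimum number $m^*$ of interventions is NP-hard to compute. We construct a design with at most $\min\{m^*+\lceil\log\log n\rceil+1,\ \omega^2(m^*+2)\}$ interventions, where $n$ counts the variables and $\omega$ is the size of the largest undecided clique.
- With a limit $m$ on the number of interventions, the cost is NP-hard to approximate within some constant. Once $m$ exceeds the bound above, a greedy algorithm has ratio $1+1/e+O(1/m)$, and our analysis is asymptotically tight.

The main new tool is a deterministic rounding of fractional colorings along a tree, whose loss does not depend on the size of the tree.

## 2 Background and Notation

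### 2.1 Causal Graphs, Knowledge and Learning

We use the model of [14]: an acyclic graph, no latent variables, faithfulness and perfect interventions. The essential graph is given. Its undirected edges form a chordal graph $G$ on a set $V$ of $n\ge2$ variables. The Markov equivalent DAGs correspond to the acyclic orientations of $G$ without *immoralities*, that is, without induced subgraphs $a\to b\leftarrow c$ [3].

*Background knowledge* is a consistent list of statements "$x$ is a parent of $y$", "$x$ is an ancestor of $y$" and "$x$ is not an ancestor of $y$". Fang et al. [7, Theorem 3] show that, within the equivalence class, such statements can be rewritten in polynomial time as *clauses* $(x,Z)$, meaning "$x$ has a child in $Z$". We allow any consistent list of clauses. After discarding those satisfied by the directed edges of the essential graph, we may assume $Z\subseteq N_G(x)$.

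Let $\mathcal D$ be the set of *candidates*: the acyclic orientations of $G$ that have no immoralities and satisfy the clauses.

**Definition 1.** The *residual graph* $U$ has vertex set $V$. Its edges are the edges of $G$ that occur with both directions in $\mathcal D$.

An intervention on $I\subseteq V$ reveals the directions of the edges with exactly one end in $I$. A *design* $I_1,\dots,I_m$ *learns* $\mathcal D$ if no two candidates give the same outcomes. This allows every valid deduction, including the Meek rules.

### 2.2 Separating Systems, Colorings, Costs

A design is a *separating system* for $U$ if every edge of $U$ has exactly one end in some $I_i$. The *label* of $v$ is the vector in $\{0,1\}^m$ recording which sets contain $v$. Separation means that the labels color $U$ properly. So the smallest separating system has $m^*=\lceil\log\chi\rceil$ sets [4], with logarithms to base 2.

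Each variable has a cost $w_v\ge0$, and a design costs $\sum_i w(I_i)$. Thus $v$ contributes $w_v$ times the Hamming weight of its label. We write $\mathrm{OPT}_m$ for the least cost of a separating system with at most $m$ sets.

A *fractional coloring* puts nonnegative weights on independent sets so that each vertex is covered with weight at least 1. Its least total weight is $\chi_f$. The parameters $\omega\le\chi_f\le\chi$ always refer to $U$.

## 3 Related Work

Without background knowledge, $m^*=\lceil\log\omega\rceil$ [13]. Lindgren et al. [16] prove that computing $\mathrm{OPT}_m$ is NP-hard. They show that a quantized form of the greedy algorithm of [14] has ratio $2+\varepsilon$ when $m\ge\log\chi+\log\log n+5$. They also mention side information on edge directions as a source of general graphs. Theorem 2 shows that only a restricted class arises once the consequences of that information are drawn. For arbitrary graphs and $m\ge2\log n$, the known ratio is $O(\log n)$ [2].

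Partially directed graphs with background knowledge are studied in [17] and characterized in [7, Theorem 1]. That characterization contains the neighborhood inclusion in Definition 2 below. Gavril [10] met the same condition in his work on filament graphs, which Enright and Stewart [6] related to overlap graphs. The independent set recursion in Section 5 is Gavril's. Theorems 2 and 3 connect these two lines of work.

Krawczyk and Walczak [15] study colorings of subtree overlap graphs, whose chromatic number is unbounded already for $\omega=2$. We use their layering procedure. Abrishami et al. [1] show that string graphs of large chromatic number contain a large clique or a large Burling graph. Together with [19], this bounds $\chi$ by some function of $\chi_f$ on a class containing ours. To our knowledge, no polynomial bound was known, even for $\omega=2$.

## 4 Residual Graphs, Separating Systems and Intervention Design

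In this section we reduce learning to coloring, and then identify the graphs to be colored.

**Theorem 1.** *A design learns $\mathcal D$ if and only if it is a separating system for $U$. The graph $U$, and the directions of all other edges, can be computed in polynomial time.*

All proofs are given in the appendix. The form of the knowledge matters here. On the path $a-y-b$, the statement "$y$ has a parent" leaves two DAGs, which disagree on both edges. Intervening on $a$ distinguishes them without separating $yb$.

### 4.1 Residual Graphs Are Overlap Graphs

**Definition 2.** A *nested pair* $(F,\prec)$ is a chordal graph $F$ with a strict partial order on its vertices, such that $a\prec b$ implies $N_F[b]\subseteq N_F[a]$ for the closed neighborhoods. The graph $U(F,\prec)$ keeps the edges of $F$ whose ends are incomparable.

A *subtree overlap graph* has subtrees of a tree as vertices. Two of them are adjacent when they meet and neither contains the other.

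**Theorem 2.** *The following three classes coincide: residual graphs, graphs $U(F,\prec)$ of nested pairs, and subtree overlap graphs. A nested pair for $U$ can be computed in polynomial time from $G$ and the clauses. Conversely, $U(F,\prec)$ is the residual graph of the skeleton $F$ with known arrows $a\to b$ for $a\prec b$.*

For example, join $x_0$ to every vertex of the path $x_1x_2x_3x_4$, and suppose $x_0\to x_2$ and $x_0\to x_3$ are known. The residual graph is the 5-cycle $x_0x_1x_2x_3x_4$, which is not perfect.

## 5 Cost-Optimal Intervention Design

We first place no limit on the number of interventions.

**Theorem 3.** *A maximum weight independent set $S$ of $U$ can be found in polynomial time. The minimum cost of learning $\mathcal D$ is $w(V\setminus S)$. It is attained by intervening once on each class of any proper coloring of $U-S$.*

For the algorithm, take a nested pair for $U$. Let $\alpha_F(X,f)$ be the maximum $f$-weight of an independent set of $F[X]$. Working down from the $\prec$-maximal vertices, compute

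$$f(v)=w_v+\alpha_F(\{u:v\prec u\},f).\tag{1}$$

Then $w(S)=\alpha_F(V,f)$. This takes $n+1$ runs of Frank's algorithm for chordal graphs [9].

## 6 Intervention Design with Bounded Number of Interventions

### 6.1 Hardness

Without background knowledge, $m^*$ is easy to compute, and so is $\mathrm{OPT}_m$ for $m\ge\omega$ [14]. Neither fact survives.

**Theorem 4.** *The following hold for interval skeletons, unit costs, and knowledge consisting only of arrows.*

*(a) Deciding whether $m$ interventions suffice is NP-complete.*

*(b) For some $\delta>0$, approximating $\mathrm{OPT}_m$ within $1+\delta$ is NP-hard, even when $m=\omega$.*

### 6.2 Coloring the Residual Graph

By Theorem 2 and [15], no function of $\omega$ bounds $m^*$. To obtain a guarantee independent of $n$, we compare with $\chi_f$, which Theorem 3 makes computable.

**Theorem 5.** *In polynomial time, $U$ can be properly colored with at most*

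$$\min\Big\{\omega(1+\log n),\ \ 2^{\omega-1}\big(4\lceil\chi_f\rceil\big)^{\omega(\omega-1)}\Big\}$$

*colors. This gives a design with at most*

$$m_1=\min\{m^*+\lceil\log\log n\rceil+1,\ \omega^2(m^*+2)\}$$

*interventions, and with at most $2m^*+5$ when $U$ is triangle-free.*

### 6.3 Greedy Algorithm

Theorem 3 supplies the subroutine that the greedy method of [14] needs. We use the following variant.

**Algorithm 1.** *Input:* $U$ with a nested pair, the costs, a limit $m$, and a proper coloring with at most $2^{m-1}$ colors.

1. Repeat $2^{m-1}$ times, or until no vertex remains: choose a nonempty maximum weight independent set of the remaining graph, give it the lightest unused label, and delete it.
2. Split the remaining vertices by the input coloring. In order of decreasing cost, give these classes the lightest unused labels.

Step 1 runs at most $n$ times, so the algorithm is polynomial.

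**Theorem 6.** *There is an absolute constant $m_0$ such that, for $m\ge m_0$, Algorithm 1 has cost at most $(1+1/e+2/m)\,\mathrm{OPT}_m$. For every $m\ge3$, its ratio exceeds $1+1/e$ on some instance without background knowledge.*

By Theorem 5, the input coloring is available whenever $m>m_1$. Two questions remain open: the best ratio between $1+\delta$ and $1+1/e$, and whether the factor $\omega^2$ can be replaced by an absolute constant.

## Appendix

### Proof of Theorem 1

Distinct candidates differ on an edge of $U$, so separation suffices. When only arrows are known, necessity follows from [5]. For clauses we use the standard exchange argument for antimatroids.

Call $v\notin A$ *removable after* $A$ if $N_G(v)\setminus A$ is a clique and every clause $(v,Z)$ has $Z\cap A\ne\emptyset$. This property persists as $A$ grows. Call an ordering of $V$ *valid* if each vertex is removable after its predecessors. The valid orderings are exactly the reversed topological orderings of candidates.

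Any valid ordering $\sigma$ can be turned into any other, $\sigma'$, by adjacent swaps through valid orderings. Indeed, suppose they share a prefix $A$, and $x$ comes next in $\sigma'$. Move $x$ leftward in $\sigma$ until it follows $A$. Its predecessors always include $A$, and the other vertices only gain predecessors. Then repeat with the longer common prefix.

For an edge $uv$ of $U$, choose $\sigma,\sigma'$ that order $u,v$ differently. Some swap exchanges $u$ and $v$, giving two candidates that differ only on $uv$. So $uv$ must be separated.

To test whether a list of clauses is consistent, keep removing any removable vertex. If a valid ordering exists, its first unremoved vertex is always removable, so the process cannot get stuck. Running this test with the added clause $(u,\{v\})$ decides whether some candidate contains $u\to v$. ∎

### Proof of Theorem 2

**Lemma 1.** *Let $(F,\prec)$ be a nested pair and $u$ a vertex. In polynomial time one can find an ordering that extends $\prec$, begins with $\{a:a\preceq u\}$, and in which the earlier $F$-neighbors of each vertex form a clique.*

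*Proof.* Maximum cardinality search repeatedly visits a vertex with the most visited neighbors. On a chordal graph, every such ordering has the clique property [18]. The set $\{a:a\preceq u\}$ is a clique, so the search may list it first, in an order extending $\prec$. Afterwards, break ties in favor of a $\prec$-minimal vertex. If $a\prec b$ are both unvisited, then $a$ has at least as many visited neighbors as $b$, so $b$ is not chosen. ∎

**From nested pairs to residual graphs.** Take $G=F$ with the known arrows $a\to b$ for $a\prec b$. Let $uv$ be an edge with incomparable ends. Orienting $F$ along the ordering of Lemma 1 gives a candidate containing $u\to v$. By symmetry, $v\to u$ also occurs. Hence the residual graph is $U(F,\prec)$.

**From residual graphs to nested pairs.** Write $a\to b$ for an arrow common to all candidates, and $a-b$ for an edge of $U$. Let $\prec$ be the transitive closure of $\to$. By acyclicity it is a strict order, and edges of $U$ have incomparable ends. Let $F$ consist of $U$ and all comparable pairs. Then $G\subseteq F$ and $U=U(F,\prec)$. We need two facts.

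(i) *If $a\prec b$ and $b-c$, then $a\prec c$ or $a-c$.* First suppose $a\to b$. Some candidate directs $c$ into $b$, so $a$ and $c$ are adjacent in $G$. The arrow $c\to a$ would give $c\prec b$, which is false. The general case follows by moving backward along a path of arrows from $a$ to $b$.

(ii) *If $a\to b$ and $c\prec b$, then $c\in N_F[a]$.* Use induction on the length of a path of arrows from $c$ to $b$, with last arrow $p\to b$. If $p=a$ or $p\to a$, then $c\preceq a$. Otherwise $p-a$ or $a\to p$, since there are no immoralities. This settles the case $c=p$. For $c\prec p$, apply (i) if $p-a$, and the induction hypothesis if $a\to p$.

These facts give $N_F[b]\subseteq N_F[a]$ whenever $a\to b$, and hence whenever $a\prec b$. Consecutive vertices of an induced cycle of length at least 4 do not have nested closed neighborhoods. So such a cycle in $F$ would use only edges of $U$. It would then be induced in $G$, which is impossible. Thus $F$ is chordal.

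**Nested pairs and subtrees** (compare [6, 10]). Given subtrees $T_v$, let $F$ be their intersection graph, which is chordal. Put $a\prec b$ when $T_a\supseteq T_b$, ordering equal subtrees by index. This is a nested pair, and $U(F,\prec)$ is the overlap graph.

Conversely, take a clique tree of $F$, and let $T_v$ be the subtree of maximal cliques containing $v$. Then $a\prec b$ implies $T_b\subseteq T_a$. For each $v$, attach a new leaf to an original node of $T_v$, and add it to every $T_a$ with $a\preceq v$. This creates no new intersecting pairs, and now $T_b\subseteq T_a$ holds exactly when $a\preceq b$. ∎

### Proof of Theorem 3

By Theorem 1, the variables that a successful design never touches are independent in $U$. Every other variable is paid for at least once. This gives the lower bound, and the stated design attains it.

Call $X$ *upward closed* if $v\in X$ and $v\prec u$ imply $u\in X$. We show by induction on $|X|$ that, for such $X$, the heaviest $U$-independent subset of $X$ weighs $\alpha_F(X,f)$. By the induction hypothesis and (1), for $v\in X$ the value $f(v)$ is the weight of a heaviest $U$-independent subset $S_v$ of $\{u:v\preceq u\}$.

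Let $S\subseteq X$ be independent in $U$. Its minimal elements form an independent set $R$ of $F$, and $w(S)\le\sum_{v\in R}f(v)$.

Conversely, let $R\subseteq X$ be independent in $F$. If $v\preceq u$, $v'\preceq u'$ and $u'\in N_F[u]$, then applying the neighborhood inclusion twice gives $v'\in N_F[v]$. So the sets $S_v$, $v\in R$, are disjoint and mutually nonadjacent. Their union is a $U$-independent subset of $X$ of weight $\sum_{v\in R}f(v)$. ∎

### Proof of Theorem 4

For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates an $\varepsilon$ fraction of the clauses. This holds when each clause has three distinct variables and each variable occurs five times [8]. Take such a formula with $\nu$ variables. In this proof, "clause" refers to the formula. Each clause shares a variable with at most 12 others, so we can split the clauses into 13 groups of variable-disjoint clauses.

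Let $F$ contain a clique $K$ with three vertices $x,\bar x,c_x$ for each variable $x$. Add a vertex for each clause, adjacent to $K$ and to its own group. This is an interval graph with $n=14\nu/3$. Put $x\prec c_x$ and $\bar x\prec c_x$, and put $\ell\prec C$ for each literal $\ell$ of a clause $C$. Literals are adjacent to every other vertex of $F$, so this is a nested pair.

The literals form a clique of $U$. Every clique of $U$ lies within $K$ and one group, and that set is covered by $2\nu$ chains of $\prec$. So $\omega=2\nu$. An independent set has at most 15 vertices: one literal, one $c_x$, and one clause per group.

If the formula is satisfiable, then $U$ is $2\nu$-colorable. Give each literal its own color, give $c_x$ the color of the false literal of $x$, and give each clause the color of one of its true literals.

Conversely, suppose $U-X$ is properly colored from a set of $2\nu$ colors. Call a color *free* if no literal has it. There are at most $|X|$ free colors. Call $x$ *good* if $x,\bar x,c_x\notin X$ and the color of $c_x$ is not free. The vertices $c_x$ form a clique, so at most $2|X|$ variables are not good.

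For good $x$, the vertex $c_x$ shares its color with $x$ or $\bar x$. Make that literal false, and set the other variables arbitrarily. A clause outside $X$ whose color is not free shares it with one of its literals. If its variables are good, that literal is true, since the clause is adjacent to every $c_x$. So the number of violated clauses is at most

$$|X|+13|X|+5\cdot2|X|=24|X|.$$

(a) Taking $X=\emptyset$ shows that $\chi\le2\nu$ exactly when the formula is satisfiable. Let $m=\lceil\log2\nu\rceil$, and add to $F$ another $2^m-2\nu$ vertices that are adjacent and incomparable to all others. Then $m$ interventions suffice exactly when the formula is satisfiable. Membership in NP follows from Theorem 1.

(b) Use the original instance with $m=2\nu$. A satisfiable formula gives cost at most $n$. Otherwise, take any design and let $X$ be the set of vertices whose label does not have weight 1. Then $|X|\ge5\varepsilon\nu/72$. At most 15 vertices have the zero label, so the cost is at least $n+|X|-30$. For large $\nu$, this exceeds $(1+\delta)n$ with $\delta=\varepsilon/100$. ∎

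### Proof of Theorem 5

Fix a nested pair for $U$.

The first bound is a standard separator argument. A chordal graph has an efficiently computable clique whose removal leaves components of at most half its size [11]. Inside a clique of $F$, antichains are cliques of $U$. So Dilworth's theorem splits this clique into at most $\omega$ chains, which are independent in $U$. Recurse on the components, with $\omega$ new colors for each of at most $1+\log n$ levels.

For the second bound, put $k=\lceil\chi_f\rceil$ and $M=(2k+1)(4k+1)\le(4k)^2$. Theorem 3 is a separation oracle for the dual of the fractional coloring program. So an optimal fractional coloring of polynomial support can be computed [12]. View it as a measure $\mu$ on a finite set $\Omega$ of independent sets, and let $\Omega_v$ consist of those containing $v$. Then

$$\mu(\Omega)\le k,\qquad \mu(\Omega_v)\ge1,\qquad \Omega_u\cap\Omega_v=\emptyset\ \text{ for every edge }uv\text{ of }U.$$

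**Lemma 2 (rounding along a tree).** *Consider a tree with an auxiliary root $o$. Its other nodes are vertices of $U$, listed with parents before children. Each such node $v$, with parent $p$, makes one of two requests:*

- *to have the same color as $p$, where $p\ne o$; or*
- *to avoid all colors on a path $S(v)$. This path is empty or descends from a child of $p$, and it consists of $U$-neighbors of $v$ listed before $v$.*

*All requests can be met with $M$ colors, in polynomial time.*

*Proof.* Let $d(v)$ denote depth, with $d(o)=0$, and put $\Omega_o=\Omega$. For $\xi\in\Omega$, let $\lambda_v(\xi)$ be the largest depth of a node $u$ on the path from $o$ to $v$ with $\xi\in\Omega_u$. Write

$$\mu_v[i,j]=\mu\{\xi:i\le\lambda_v(\xi)\le j\}.$$

In passing from a parent to its child $v$, the function $\lambda$ is reset to $d(v)$ on $\Omega_v$ and is otherwise unchanged.

We build an analogous function $\pi_v$ on the $M$ colors, starting from $\pi_o\equiv0$. To obtain $\pi_v$ from the parent's function, we reset some colors to $d(v)$, always including the color of $v$. We maintain the following invariant.

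> $(I_v)$ If $0\le i\le j\le d(v)$ and $\mu_v[i,j]\ge\frac12$, then more than $2\mu_v[0,j]$ colors have $\pi_v\in[i,j]$.

It holds at $o$, because $M>2k$. Process the nodes in the listed order, and consider $v$ with parent $p$.

*Choosing the color.* Let $h$ be the largest integer with $\mu(\Omega_v\cap\{\lambda_p\ge h\})\ge\frac12$. Then $0\le h\le d(p)$, and by maximality

$$\mu(\Omega_v\cap\{\lambda_p\le h\})\ge\tfrac12.\tag{2}$$

We find a color $x$ that meets the request of $v$ and has $\pi_p(x)\ge h$. For the first kind of request, the color of $p$ has $\pi_p=d(p)$, so it qualifies.

For the second kind, let $s$ be the last node of $S(v)$, or $s=p$ if the path is empty. The sets $\Omega_u$ with $u\in S(v)$ miss $\Omega_v$, so $\lambda_s=\lambda_p$ on $\Omega_v$. Hence $\mu_s[h,d(p)]\ge\frac12$. By $(I_s)$, some color $x$ has $\pi_s(x)\in[h,d(p)]$. This color was never reset along $S(v)$. So it does not occur on $S(v)$, and $\pi_p(x)=\pi_s(x)\ge h$.

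*Restoring the invariant.* Call $[i,j]\subseteq[0,d(p)]$ *heavy* if $\mu_v[i,j]\ge\frac12$. Call a set $C$ of colors *sufficient* if, for every heavy $[i,j]$, more than $2\mu_v[0,j]$ of its members have $\pi_p\in[i,j]$.

The set of all colors is sufficient by $(I_p)$, since $\mu_v\le\mu_p$ on these intervals. It remains sufficient without $x$. Indeed, if $\pi_p(x)\in[i,j]$, then $j\ge h$, and (2) gives $2\mu_v[0,j]\le2\mu_p[0,j]-1$.

Choose an inclusion-minimal sufficient set $C$ that omits $x$. By minimality, each value in $\pi_p(C)$ lies in a heavy interval that holds at most $2k+1$ members of $C$. Take a minimal family of such intervals covering $\pi_p(C)$. No point lies in three of them, so their $\mu_v$-measures sum to at most $2k$. Each has measure at least $\frac12$, so there are at most $4k$. Therefore $|C|\le4k(2k+1)$.

Reset all colors outside $C$ to $d(v)$. Sufficiency gives $(I_v)$ for $j<d(v)$. At least $2k+1$ colors are reset, which gives $(I_v)$ for $j=d(v)$. ∎

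Fix an ordering of $V$ from Lemma 1. Below, "clique" means a clique of $U$ unless stated otherwise. Following [15], call $Y\subseteq V$ *clean* if the $\prec$-predecessors in $Y$ of each member of $Y$ form a chain.

**Lemma 3.** *Let $Y$ be clean with no $(j+1)$-clique, where $j\ge2$. Then $Y$ can be colored with $M$ colors so that no $j$-clique is monochromatic.*

*Proof.* The order $\prec$ makes $Y$ a forest. Join its minimal elements to a root $o$. For $v\in Y$, let $Y_v$ consist of $v$ and its earlier $F$-neighbors in $Y$. This is a clique of $F$, and by the neighborhood inclusion it is closed under predecessors in $Y$. So $Y_v$ is a subforest, with $v$ as a leaf. Its leaves form a clique of $U$, so there are at most $j$ of them.

Apply Lemma 2 with the following requests. If $v$ has a sibling in $Y_v$, let $S(v)$ descend from that sibling to a leaf of $Y_v$. Otherwise $v$ requests its parent's color, or has $S(v)=\emptyset$ if the parent is $o$.

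Suppose a monochromatic $j$-clique $B$ exists. Choose one whose last vertex $v$ is as early as possible. Then $B$ is an antichain of size $j$ in $Y_v$, so it meets every path from $o$ to a leaf of $Y_v$. If $v$ has a sibling in $Y_v$, then $B$ meets $S(v)$, because it contains no predecessor of $v$. This contradicts the request of $v$.

Otherwise, $v$ is the only proper descendant in $Y_v$ of its parent $p$. Since $j\ge2$, we have $p\ne o$. Replacing $v$ by $p$ gives a monochromatic $j$-clique with an earlier last vertex, again a contradiction. ∎

Subsets of clean sets are clean. Iterating Lemma 3 therefore colors $Y$ properly with $M^{j-1}$ colors.

**Lemma 4 (the layering of [15]).** *Let $X\subseteq V$ have no $(j+1)$-clique, where $j\ge2$. Then $X$ splits into clean layers so that every $j$-clique has two vertices in equal or consecutive layers.*

*Proof.* Each new layer consists of all unplaced vertices of $X$ that are $U$-adjacent to every member of some $(j-1)$-clique of placed vertices, called a *witness*. If there are none, the layer is the first unplaced vertex alone. Once $j-1$ vertices of a $j$-clique are placed, the last is placed by the next round. This proves the claim about cliques.

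We show by induction that the placed set is closed under predecessors in $X$. Let $y$ be in the new layer, and let $a\prec y$ be a previously unplaced vertex of $X$. Then $y$ was not the first unplaced vertex, so it has a witness $Q$. Each $q\in Q$ lies in $N_F[y]\subseteq N_F[a]$. Here $q\prec a$ would give $q\prec y$, and $a\prec q$ contradicts the induction hypothesis. So $Q$ is also a witness for $a$, and $a$ joins the layer.

Finally, two incomparable predecessors $a,b$ of $y$ in its layer would make $Q\cup\{a,b\}$ a $(j+1)$-clique. So the layer is clean. ∎

Color each layer properly and append the parity of the layer. This uses $2M^{j-1}$ colors and leaves no monochromatic $j$-clique. Repeating inside each color class for $j=\omega,\dots,2$ gives a proper coloring with at most

$$\prod_{j=2}^{\omega}2M^{j-1}\le2^{\omega-1}(4k)^{\omega(\omega-1)}$$

colors. Every step is polynomial. In particular, the earlier $F$-neighbors of a vertex form a clique of $F$, so maximum cliques in induced subgraphs of $U$, and hence witnesses, are found by computing maximum antichains. The bounds on the number of interventions follow from $\omega\le k\le2^{m^*}$. ∎

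### Proof of Theorem 6

**Upper bound.** Assume throughout that $m$ is large. Put $s=2^{m-1}$ and $B_t=\sum_{i\le t}\binom mi$. Let $R_j$ be the total cost of the vertices left after $j\le s$ greedy steps. Define $r_t=R_{\min(B_t,s)}$ and $h=\lceil(m+\sqrt m)/2\rceil$.

A vertex removed in step $j$ receives a label of weight $|\{t:B_t<j\}|\le m/2$. The heavier half of the labels has mean weight

$$m/2+\mathbb E\,|\mathrm{Bin}(m,\tfrac12)-m/2|\le h.$$

Costlier classes get lighter labels, so the final classes contribute at most $hR_s$. The design therefore costs at most $\sum_{t=0}^{h-1}r_t$.

Fix an optimal design, let $\ell(v)$ be the weight of the label of $v$, and put $u_t=w(\{v:\ell(v)>t\})$. The vertices with $\ell\le t$ are covered by $B_t$ independent sets. As in the usual analysis of maximum coverage, also used in [16], this gives $R_j-R_{j+1}\ge(R_j-u_t)/B_t$. Hence $R_1\le u_0$, and for $j+i\le s$,

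$$R_{j+i}\le u_t+e^{-i/B_t}\max(R_j-u_t,0).\tag{3}$$

With $L=1+2\ln m$, it follows that

$$R_j\le u_t+u_0/m^2\qquad\text{whenever }LB_t\le j\le s.\tag{4}$$

For $t\ge3$, let $i(t)$ be the largest $i$ with $LB_i\le\min(B_t,s)$. Then $i(t)\ge2$, and

$$\begin{aligned}
r_0&\le u_0,\\
r_1&\le u_1+e^{-m/(m+1)}(u_0-u_1),\\
r_2&\le u_2+e^{-1/2}(u_1-u_2)+u_0/m^2,\\
r_t&\le u_{i(t)}+u_0/m^2\qquad(t\ge3).
\end{aligned}$$

For $r_2$, apply (4) at $j=\lceil LB_1\rceil\le B_2/2$, and then apply (3).

Summing bounds the cost by $u_0/m+\sum_vw_v\,g(\ell(v))$. Here $g(0)=0$, $g(1)=1+e^{-m/(m+1)}$, $g(2)=2+e^{-1/2}<8/3$, and

$$g(\ell)=3+|\{t:3\le t<h,\ i(t)<\ell\}|\qquad(\ell\ge3).$$

We claim that $g(\ell)\le4\ell/3$ for $\ell\ge3$. Since $g(\ell)\le h$, we may assume $\ell<3h/4\le0.38m$. Put $d=\min(\lfloor\ell/3\rfloor,\lfloor m/50\rfloor)\ge1$, so that $\ell+d\le0.4m$. Comparing binomial coefficients term by term gives $B_{t+1}/B_t\ge(m-t)/(t+1)$.

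If $\ell\le\sqrt m$, then $B_{\ell+1}/B_\ell\ge L$. If $\ell>\sqrt m$, then $B_{\ell+d}/B_\ell\ge(3/2)^d\ge L$. In both cases $LB_\ell\le B_{\ell+d}\le s$. So $i(t)\ge\ell$ for $t\ge\ell+d$, and $g(\ell)\le\ell+d\le4\ell/3$.

Thus $g(\ell)\le(1+1/e+1/m)\ell$ for every $\ell$. Since $u_0\le\mathrm{OPT}_m=\sum_vw_v\ell(v)$, the upper bound follows.

**Tightness.** Let $q=m+1$. Start with a clique $G_0$ on $q$ vertices of cost 1, and put $\mathcal K_0=\{V(G_0)\}$. To form $G_j$, add for every $K\in\mathcal K_{j-1}$ and every $v\in K$ a vertex of cost $(q-1)^{-j}$, adjacent exactly to $K\setminus\{v\}$. Let $A_j$ be the set of new vertices and $\mathcal K_j$ the set of new $q$-cliques. The graph stays chordal. It also stays $q$-colorable, since the new vertex can take the color of $v$.

By induction, each vertex of $G_j$ costs $(q-1)^{-j}$ times the number of members of $\mathcal K_j$ containing it. So every independent set costs at most $(q-1)^{-j}|\mathcal K_j|=w(G_j)/q$, and $A_j$ attains this bound.

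Take $G_q$, and let $W$ be its total cost. Giving the costliest class of a $q$-coloring the zero label and the others labels of weight 1 shows that $\mathrm{OPT}_m\le W(1-1/q)$. The greedy algorithm may instead spend these $q$ labels on $A_q,\dots,A_1$. This leaves $G_0$, of cost $W(1-1/q)^q$, with labels of weight at least 2. The ratio is then at least

$$1+(1-1/q)^{q-1}>1+1/e.$$

Multiplying the costs in $A_j$ by $(1+\eta)^j$, for small enough $\eta>0$, forces these greedy choices and preserves the strict inequality. ∎
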